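# The Cost of a Fine Alphabet in Low-Rank Quadratic Maximization over Roots of Unity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of maximizing a rank-$r$ positive semidefinite form over the $K$-th roots of unity depends on $K$. For fixed $r$, the hyperplane-arrangement algorithm of Stevens et al. examines on the order of $n^{2r-1}K^{2r-2}$ candidates. We prove that, under the Strong Exponential Time Hypothesis, no algorithm runs in time $K^{r-1-\varepsilon}$ times a polynomial in the input length, for any fixed $r\ge2$ and $\varepsilon>0$. This holds even when the diagonal entries of the matrix agree within a factor of four. The exponent is tight whenever the ratios of diagonal entries are polynomially bounded: in that case we construct $\mathrm{poly}(n)K^{r-1}$ candidates that contain every maximizer up to a global phase. We also determine how far the rounding factor $\cos^2(\pi/K)$ can be improved when $K$ is written in binary. At fixed rank, the ratio $1-\pi^2/(3K^2)$ is achievable in polynomial time, while $1-(\pi^2/3-\varepsilon)/K^2$ is NP-hard already at rank two.

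## 1 Introduction

Choosing $n$ quantized phases to maximize a quadratic form is a basic task in beamforming and noncoherent detection. Given $Q=VV^\dagger$ with $V\in\mathbb C^{n\times r}$, the problem is

$$\mathrm{OPT}_K:=\max_{z\in\mathcal A_K^n}z^\dagger Qz,\qquad \mathcal A_K=\{e^{2\pi\mathrm ik/K}:0\le k<K\}.\tag{1}$$

Stevens et al. [SLS+26] solve (1) for $V$ in general position by enumerating the cells of a hyperplane arrangement. Their bound of $O(rn^{2r-1})$ candidates treats $K$ as a constant. For fixed $r$, the leading term of their exact count is $\Theta(n^{2r-1}K^{2r-2})$. They also give a sampler that achieves the ratio $(1-\varepsilon)\cos^2(\pi/K)$ using about $\varepsilon^{-(r-1)}$ directions.

At rank one, the alphabet is free: $n+1$ candidates suffice for every $K$. At rank two, each additional bit of phase resolution multiplies their count by four. One might hope to remove this cost, since a fine alphabet is close to the unit circle, over which the fixed-rank problem can be solved to high accuracy in polynomial time.

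We show that, for matrices with a balanced diagonal, exactly half of the exponent can be removed. The reason is geometric. Near its maximum, the continuous relaxation can be flat in at most half of the real directions of $\mathbb C^r$, so only half of them need to be searched. On the other hand, the flat directions can encode a satisfiability instance with almost no waste.

### 1.1 Contributions

Let $N$ be the bit length of $(V,K)$, with $K$ in binary, and let $\kappa^2=\max_jQ_{jj}/\min_jQ_{jj}$. The rank is fixed throughout.

1. *A lower bound.* Under the Strong Exponential Time Hypothesis (SETH), problem (1) cannot be solved in time $\mathrm{poly}(N)K^{r-1-\varepsilon}$ for any $r\ge2$ and $\varepsilon>0$, even if $\kappa\le2$ (Theorem 1).
2. *A matching algorithm.* A list containing every maximizer, up to a global phase, can be built in time $\mathrm{poly}(N,\kappa)K^{r-1}$ (Theorem 2).
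3. *The approximation threshold.* Polynomial time achieves the ratio $1-\pi^2/(3K^2)$, and improving the constant $\pi^2/3$ is NP-hard at rank two (Theorem 3).

The first two results match when $\kappa\le\mathrm{poly}(n)$, which includes all matrices with constant diagonal. For unrestricted $\kappa$, we leave open the gap between $r-1$ and $2r-2$. Our algorithm has a worse dependence on $n$ than that of [SLS+26]. Our hard instances have $K$ much larger than $n$, so they say nothing about a fixed alphabet, as in Max-3-Cut.

### 1.2 Related Works

Fixed-rank enumeration appears in [FFL05] for signs and in [KK14, SLS+26] for phases. Soltanalian and Mousavi [SM26] obtain $O((Kn)^{2r-1})$ candidates, together with a stability margin whose coordinatewise form we use. The closest lower bounds [DFG+26, DJ26] prove W[1]-hardness in the rank for $K=2$. They let the rank grow, whereas we fix it. We know of no earlier lower bound in $K$ at fixed rank, and no earlier exponent below $2r-2$.

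Several of our tools come from earlier work. Writing a centrally symmetric polygon as a sum of segments, as in [DFG+26], is the binary analogue of Lemma 5. Encoding assignments by residues follows [SM73, Lag85]. Our volume estimate is a quantitative use of the observation of Harvey and Wells [HW73] that a nonnegative strictly plurisubharmonic function has a totally real zero set. Counting the boxes that survive near a maximizer is the cluster problem of [DK94]. The rounding factor $(\frac K\pi\sin\frac\pi K)^2$ appears in [ZH06, SZY07]. The new part of Theorem 3 is the hardness of beating it.

## 2 Preliminaries

### 2.1 Notation

We take $K\ge3$. The rows $v_1,\dots,v_n$ of $V$ are nonzero and have Gaussian rational entries, so $\kappa=\max_j\|v_j\|/\min_j\|v_j\|$. We write $f(z)=\|V^\dagger z\|^2$, and $\mathrm{OPT}_\infty$ for the maximum of $f$ over vectors with unit-modulus entries. The distance from $x\in\mathbb R$ to the nearest integer is $\langle x\rangle$. The *reading* of a nonzero complex number is $\xi(\zeta)=\frac K{2\pi}\arg\zeta\in\mathbb R/\mathbb Z$. Implied constants may depend on $r$ and on any other parameter declared constant.

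### 2.2 Reformulation as a double maximization

Let

$$\psi(\zeta)=\max_{y\in\mathcal A_K}\mathrm{Re}(\bar y\zeta)=|\zeta|\cos\bigl(\tfrac{2\pi}K\langle\xi(\zeta)\rangle\bigr).$$

Completing the square gives, for $c\in\mathbb C^r$,

$$G_K(c):=2\sum_j\psi(v_jc)-\|c\|^2=\max_{z\in\mathcal A_K^n}\bigl(f(z)-\|c-V^\dagger z\|^2\bigr).\tag{2}$$

The maximum is attained at the *rounding* $z(c)$, whose $j$-th entry is a root nearest to $v_jc$. The same identity holds over the unit circle for $G_\infty(c):=2\|Vc\|_1-\|c\|^2$. Hence $\max G_K=\mathrm{OPT}_K$ and $\max G_\infty=\mathrm{OPT}_\infty$. Since $\psi(\zeta)\ge\cos(\pi/K)|\zeta|$,

$$\cos^2(\pi/K)\,\mathrm{OPT}_\infty\le\mathrm{OPT}_K\le\mathrm{OPT}_\infty.\tag{3}$$

### 2.3 Assumptions

**Assumption (SETH).** There is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas on $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

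Only Theorem 1 uses this assumption. No result requires general position.

### 2.4 Warm-Up: The Identity Matrix

For $V=I_r$ we have $G_\infty(c)=r-\sum_j(|c_j|-1)^2$, which is maximal on an $r$-dimensional torus. Problem (1) then has $K^{r-1}$ maximizers with $z_1=1$, so no list of all maximizers can be shorter. Our hard instances keep this torus almost flat and hide the constraints in the rounding errors.

## 3 Exact Rank-$r$ Maximization

### 3.1 Lower Bound

**Theorem 1 (Alphabet lower bound).** *Assume SETH, and fix $r\ge2$ and $\varepsilon>0$. No algorithm estimates $\mathrm{OPT}_K$ within relative error $(nK)^{-2}$ in time $\mathrm{poly}(N)K^{r-1-\varepsilon}$. This holds even for instances of rank $r$ in which $\kappa\le2$ and $K$ is a power of two.*

In particular, no algorithm with this running time finds a maximizer, or a list containing one.

*Proof sketch.* Put $d=r-1$ and $K\approx E^M$ for a large constant $M$. Consider the rows $(1,s/E,\dots,s^d/E)$ for small integers $s$. At any point of the torus, their readings are essentially the values at $s$ of one real polynomial of degree $Md$. The coefficients of this polynomial can be prescribed independently modulo one, to accuracy $O(1/E)$. It therefore stores about $Md\log_2E\approx d\log_2K$ bits. We treat it as a Reed–Solomon codeword modulo several primes, so that a single reading reveals all the variables of a clause. Each reading can be tested with $O(E)$ rows. The full proof is in Appendix B. ∎

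### 3.2 A Matching Algorithm

**Algorithm 1 (Candidate list by subdivision).**

1. Scale $V$ so that $1\le\min_j\|v_j\|\le4$. Choose an integer $R=O(n\kappa)$ with $R\ge\sum_j\|v_j\|$. Tile $[-R,R]^{2r}\subset\mathbb C^r$ by closed unit cubes.
2. Let $h$ be the diameter of the current cubes, and let $g$ be the largest value of $G_\infty$ at their centers. Keep a cube if its center $c$ satisfies
$$G_\infty(c)\ge g-64R^2h^2\quad\text{and}\quad|\mathrm{Im}(v_1c)|\le8Rh\|v_1\|.$$
3. If $h>1/K$, bisect each kept cube along every axis and return to step 2. Otherwise, output $z(c)$ for the centers of the kept cubes.

**Theorem 2 (Candidate set).** *Fix $r\ge2$. Algorithm 1 outputs $O((n\kappa)^{7r+1}K^{r-1})$ candidates, which include every maximizer of (1) with $z_1=1$. Its bit complexity is at most this bound times $\mathrm{poly}(N)$.*

Evaluating the candidates gives the optimum to $b$ bits with a further factor $\mathrm{poly}(b)$. With exact comparisons, as in [SLS+26], it gives an exact maximizer.

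*Proof sketch.* Average $G_\infty$ over a circle in a complex line through a near-maximizer. The fourth-order term of this average is positive, so the second-order term must be negative. Hence the Hessian is negative on $r$ of the $2r$ real dimensions. The second test in step 2 removes one more dimension, leaving $r-1$. The full proof is in Appendix C. ∎

## 4 Approximation Guarantees

The factor $\cos^2(\pi/K)$ in the sampling guarantee of [SLS+26] is $1-\pi^2/K^2+O(K^{-4})$. The loss can be divided by three, and no more.

**Theorem 3 (Approximation threshold).** *Let $K$ be part of the input, written in binary.*

*(a) For fixed $r$, one can find in time $\mathrm{poly}(N)$ a vector $z\in\mathcal A_K^n$ with $f(z)\ge\bigl(1-\frac{\pi^2}{3K^2}\bigr)\mathrm{OPT}_\infty$.*

*(b) For every $\varepsilon\in(0,1)$, approximating $\mathrm{OPT}_K$ within the ratio $1-\frac{\pi^2/3-\varepsilon}{K^2}$ is NP-hard, even when $r=2$ and $\kappa\le2$.*

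Thus rank one is the only rank at which (1) can be solved in polynomial time uniformly in $K$, unless P = NP. (Higher ranks follow from rank two by appending an identity block.)

*Proof sketch.* For (a), we solve the continuous problem and round with the best global phase. For (b), we turn the readings into the errors of a system of linear equations. By Håstad's theorem, it is hard to tell whether these errors can be made almost zero or are always almost uniform. A uniform error has mean square $1/12$, which produces the constant $4\pi^2/12$. The full proof is in Appendix D. ∎

## A Auxiliary Lemmas

We use three published results.

**Fact 1 (Sparsification [IPZ01, CIP06]).** For all $k$ and $\delta>0$ there is a constant $\Delta$ with the following property. A $k$-CNF on $\nu$ variables can be written, in time $2^{\delta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\delta\nu}$ $k$-CNFs on the same variables, in each of which every variable shares a clause with at most $\Delta$ others.

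**Fact 2 ([Hås01, Theorem 5.9]; see [KSE26, Theorem 4]).** Fix a prime $p$ and $\delta>0$. Given equations $x_{j_1}+x_{j_2}+x_{j_3}=\beta$ over $\mathbb Z_p$, it is NP-hard to distinguish whether some assignment satisfies a $1-\delta$ fraction of them, or every assignment satisfies at most a $1/p+\delta$ fraction.

**Fact 3 ([Ren92]).** In a fixed number of real variables, solvability of a system of rational polynomial inequalities is decidable in time polynomial in their number, degrees and bit length.

**Lemma 4 (Localization).** *Let $G(c)=2\chi(c)-\|c\|^2$, where $(1-\sigma)\|c\|_1\le\chi(c)\le(1+\sigma)\|c\|_1$ on $\mathbb C^r$. As $\sigma\to0$, we have $\max G=r+o(1)$, and every maximizer has $|c_j|=1+o(1)$ for all $j$.*

*Proof.* We have $G(c)\le r(1+\sigma)^2-\sum_j(|c_j|-1-\sigma)^2$. Also, $G\ge r(1-\sigma)^2$ at $c=(1-\sigma)\mathbf 1$. ∎

**Lemma 5 (Simulating an alphabet).** *Let $B\subseteq\frac1L\mathbb Z/\mathbb Z$ be nonempty. There are explicit numbers $\lambda_1,\dots,\lambda_{|B|}\in\mathbb C$, with $|\lambda_k|\ge1/L$ and $1\le\sum_k|\lambda_k|\le\pi/2$, such that for all $\zeta\ne0$,*

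$$\sum_k\psi(\lambda_k\zeta)=|\zeta|\cos\bigl(\tfrac{2\pi}K\,\mathrm{dist}(\xi(\zeta),B)\bigr).$$

*Proof.* List $B$ as $0\le b_1<\dots<b_{|B|}<1$, and put $b_{|B|+1}=b_1+1$. Let $\omega=e^{2\pi\mathrm i/K}$, $\beta_k=e^{2\pi\mathrm ib_k/K}$ and $\bar\lambda_k=(\beta_{k+1}-\beta_k)/(\omega-1)$.

The polygon with vertices $\omega^l\beta_k$ has counterclockwise edge vectors $\omega^l(\beta_{k+1}-\beta_k)$. So does the Minkowski sum $\sum_k\bar\lambda_k\,\mathrm{conv}\,\mathcal A_K$. The two polygons are therefore translates. Both are invariant under multiplication by $\omega$, so they coincide. The identity equates their support functions.

Finally, with $g_k=b_{k+1}-b_k$, the modulus $|\lambda_k|=\sin(\pi g_k/K)/\sin(\pi/K)$ lies between $g_k$ and $\pi g_k/2$. ∎

## B Proof of Theorem 1

Put $d=r-1$. Suppose an algorithm runs in time $O(N^CK^{d-\varepsilon})$, where we may assume $C\ge1$ and $\varepsilon<1$. Define the constants

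$$M=\lceil4C/\varepsilon\rceil,\qquad D=Md,\qquad H=4M+4.$$

Fix $k$ and apply Fact 1 with $\delta=\varepsilon/(8d)$. Consider one of the resulting formulas. It has $O(\nu)$ distinct clauses, which we may assume are nonempty. Asymptotic notation refers to $\nu\to\infty$.

### B.1 Encoding the formula by a polynomial

Let $J>\Delta$ be a constant to be chosen in B.4, and let $b=\lceil\nu/((J-\Delta)D)\rceil$. Color the variables greedily with $J$ colors, so that variables sharing a clause get different colors and each color is used at most $Db$ times. This is possible because, at each step, at most $\Delta$ colors are blocked and fewer than $J-\Delta$ are full. Give each variable its own address $(j,a,t)\in[J]\times[D]\times[b]$, where $j$ is its color.

By Bertrand's postulate, there are distinct primes $q_1,\dots,q_J\in(2^b,2^{b+J}]$. They exceed $D$ for large $\nu$. Set

$$q=\prod_jq_j,\qquad S=2^{k(b+J)},\qquad L=qS^{D+1}.$$

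A tuple $x=(x_0,\dots,x_D)$ of integers encodes an assignment: the variable with address $(j,a,t)$ is the $t$-th lowest bit of $x_a\bmod q_j$. By the Chinese remainder theorem, every assignment is encoded by some tuple. Let $P_x$ be the polynomial of degree at most $D$ with $P_x(a)=x_a/q$ for $a=0,\dots,D$.

A *test* is a pair $(s,B)$ with $s\in\{0,\dots,S\}$ and $B\subseteq\frac1q\mathbb Z/\mathbb Z$. We use the following $m=O(\nu)$ tests.

- For each $a=0,\dots,D$, take $s=a$ and $B=\frac1q\mathbb Z/\mathbb Z$.
- For each clause, whose variables have addresses $(j_l,a_l,t_l)$, choose $s$ with $s\equiv a_l\pmod{q_{j_l}}$ for all $l$. This is possible because the colors $j_l$ are distinct. Let $B$ consist of those $y/q$ for which the clause is satisfied when its $l$-th variable is the $t_l$-th lowest bit of $y\bmod q_{j_l}$.

**Lemma 6.** *For all integers $s$, $P_x(s)\in\frac1q\mathbb Z$. The tuple $x$ encodes a satisfying assignment if and only if $P_x(s)\bmod1\in B$ for every test. Moreover, every real polynomial $P$ of degree at most $D$ satisfies $|P(s)|\le(D+1)S^D\max_{a\in\{0,\dots,D\}}|P(a)|$ on $[0,S]$.*

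*Proof.* The Lagrange basis for the nodes $0,\dots,D$ is

$$\Lambda_a(s)=(-1)^{D-a}\binom sa\binom{s-a-1}{D-a}.$$

These polynomials take integer values at integers and are bounded by $S^D$ on $[0,S]$. This gives the first and last claims. Since $D!\,\Lambda_a\in\mathbb Z[s]$ and $q_j>D$ is prime, $s\equiv a\pmod{q_j}$ implies $qP_x(s)\equiv x_a\pmod{q_j}$. This gives the second claim. ∎

### B.2 Realizing polynomials as readings

Let $E$ be the least power of two with $E\ge LS^{D+d+1}$. Let $K=C_0E^M$, where the constant $C_0$ is supplied by Lemma 7.

Index the coordinates of $c$ by $0,\dots,d$, and let $\Omega=\{c:0.9\le|c_j|\le1.1\text{ for all }j\}$. For $c\in\Omega$, write $c_0=|c_0|e^{2\pi\mathrm i\phi/K}$, $w_j=c_j/c_0$ and $W(s)=\sum_{j=1}^dw_js^j$. Define the real polynomial

$$P_c(s)=\phi+\frac K{2\pi}\sum_{l=1}^M\frac{(-1)^{l-1}}{lE^l}\,\mathrm{Im}\bigl(W(s)^l\bigr).$$

It has degree at most $D$ and constant term $\phi$. Truncating the series of $\log(1+W(s)/E)$ shows that, for $0\le s\le S$,

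$$\xi\bigl((1,s/E,\dots,s^d/E)\,c\bigr)=P_c(s)+O(S^{D+d}/E)=P_c(s)+o(1/L)\pmod1.\tag{4}$$

**Lemma 7 (Prescribing the coefficients).** *There is a power of two $C_0$, depending only on $d$ and $M$, such that the following holds for large $E$. For every $\rho\in[1/2,2]^d$ and all reals $y_1,\dots,y_D$, there is $t\in\mathbb R^d$ such that, with $w_j=\rho_je^{\mathrm it_j}$, the coefficient $Y_e(t)$ of $s^e$ in $P_c$ satisfies $\langle Y_e(t)-y_e\rangle=O(1/E)$ for $e=1,\dots,D$.*

*Proof.* Group the coefficients into blocks $Y^{(l)}=(Y_{(l-1)d+1},\dots,Y_{ld})$, and put $\Phi_l=E^lY^{(l)}/K$. Terms of $P_c$ with index below $l$ have degree at most $(l-1)d$, so they do not contribute to $\Phi_l$. Terms with index above $l$ contribute $O(1/E)$ in the $C^2$ norm.

For the term with index $l$, we have

$$\frac{\partial}{\partial t_j}\,\frac{\mathrm{Im}(W(s)^l)}l\bigg|_{t=0}=\rho_js^j\Bigl(\sum_{j'}\rho_{j'}s^{j'}\Bigr)^{l-1}.$$

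This polynomial has degree $(l-1)d+j$ and leading coefficient at least $2^{-M}$. Up to $O(1/E)$, the Jacobian of $\Phi_l$ at zero is therefore triangular, with diagonal bounded away from zero. The $C^2$ norm of $\Phi_l$ is bounded uniformly in $\rho$ and $E$.

By the inverse function theorem, there are constants $\theta_0,\Gamma>0$, depending only on $d$ and $M$, with the following property. Whenever $\|t\|_\infty,\|y\|_\infty\le\theta_0$, some $t'$ satisfies

$$\Phi_l(t')=\Phi_l(t)+y,\qquad\|t'-t\|_\infty\le\Gamma\|y\|_\infty.$$

Take $C_0\ge(2\Gamma+1)/\theta_0$. Start at $t=0$ and process $l=M,M-1,\dots,1$. At step $l$, make the block $Y^{(l)}$ exactly correct modulo one. This requires only $\|y\|_\infty\le E^l/K=E^{l-M}/C_0$. The total movement of $t$ is at most $2\Gamma/C_0\le\theta_0$, so every step is permitted.

The steps after step $l$ move $t$ by $O(E^{l-1}/K)$ in total. Since $Y^{(l)}$ has Lipschitz constant $O(K/E^l)$, they change it by $O(1/E)$. ∎

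### B.3 The instance

We first define *probes*, which are row vectors $u$ equipped with sets $B_u$. Let $B_{\rm all}=\frac1L\mathbb Z/\mathbb Z$.

- The coordinate vectors $e_1,\dots,e_d$ are probes with set $B_{\rm all}$.
- For every test $(s,B)$ and every $\zeta\in\mathcal A_H^d$, the vector
$$\frac1{mH^d}\bigl(1,\ \zeta_1s/E,\ \dots,\ \zeta_ds^d/E\bigr)$$
is a probe. Its set is $B$ if $\zeta=\mathbf1$, and $B_{\rm all}$ otherwise.

Replace each probe $u$ by the rows $\lambda_ku$ that Lemma 5 gives for $B_u$. These rows have norm at least $2\mu$, where $\mu=1/(2LmH^d)$. Split each row into equal parallel pieces with norms in $[\mu,1.9\mu]$. Splitting does not change $G_K$, since $\psi$ is positively homogeneous. The sum of all norms is $\Theta(1)$, so $n=\Theta(Lm)=O(E)$.

Put $\widehat G(c)=2\sum_u|uc|-\|c\|^2$ and $\widehat G^*=\max\widehat G$. By Lemma 5,

$$G_K(c)=\widehat G(c)-2\sum_u|uc|\Bigl(1-\cos\bigl(\tfrac{2\pi}K\,\mathrm{dist}(\xi(uc),B_u)\bigr)\Bigr).\tag{5}$$

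Let $\sigma=dS^d/E$, so that $4\sigma\le E^{-1/2}$ for large $\nu$. The sum $\sum_u|uc|$ lies within a factor $1\pm\sigma$ of $\|c\|_1$, and the cosines in (5) are at least $\cos(\pi/K)$. By Lemma 4, all maximizers of $\widehat G$ and of $G_K$ lie in $\Omega$, and $\mathrm{OPT}_K=r+o(1)$.

*Flatness.* We claim that, on $\Omega$, the function $\widehat G$ is within $O((KL)^{-2})$ of a function of $|c_0|,\dots,|c_d|$. For $y=\sum_j\zeta_jw_js^j/E$, we have $|y|\le2\sigma$ and

$$|1+y|=\sum_{l,l'\ge0}\binom{1/2}l\binom{1/2}{l'}y^l\bar y^{l'}.$$

The terms with $l+l'\ge H$ sum to $O((4\sigma)^H)=O(E^{-2M-2})=O((KL)^{-2})$. In the remaining terms, averaging over $\zeta$ removes every monomial $w^\alpha\bar w^{\alpha'}$ with $\alpha\ne\alpha'$. This proves the claim.

*Completeness.* Suppose $x$ encodes a satisfying assignment. Start from a maximizer of $\widehat G$ and change only the phases of its coordinates. Take $\phi=P_x(0)$, and use Lemma 7 to bring every coefficient of $P_c-P_x$ within $O(1/E)$ of an integer. Then $\langle P_c(s)-P_x(s)\rangle=O(S^D/E)=o(1/L)$ at every test.

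By (4) and Lemma 6, every probe has its reading within $1/L$ of its set. Flatness and (5) now give

$$\mathrm{OPT}_K\ge\widehat G^*-O((KL)^{-2}).\tag{6}$$

*Soundness.* Let $c$ maximize $G_K$, and put $\theta=S/((4D+8)L)$. Suppose that every probe has its reading within $\theta$ of its set. By (4), $P_c(s)$ is within $2\theta$ of $B$ modulo one for every test. In particular, there are integers $x_a$ with $|P_c(a)-x_a/q|\le2\theta$ for $a=0,\dots,D$.

Apply the last claim of Lemma 6 to $P_c-P_x$. For every test, it shows that $P_x(s)$ is within

$$2\theta(D+2)S^D=1/(2q)$$

of $B$ modulo one. Since $P_x(s)\in\frac1q\mathbb Z$, it lies in $B$. Thus the formula is satisfiable.

If the formula is unsatisfiable, some probe therefore has distance greater than $\theta$. Every probe has $|uc|=\Omega(1/m)$, so (5) gives

$$\mathrm{OPT}_K\le\widehat G^*-\Omega(S^2/m)\,(KL)^{-2}.\tag{7}$$

### B.4 The decision procedure

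Build a second instance in the same way, with every $B_u$ replaced by $B_{\rm all}$. It has the same function $\widehat G$, and by (5) its optimum is $\widehat G^*-O((KL)^{-2})$.

Round the entries of both instances to $O(\log K)$ bits, leaving zero entries unchanged. With a large enough constant, this changes the optima by $o((KL)^{-2})$ and preserves both the rank $r$ and the bound $\kappa\le2$.

Run the assumed algorithm on both instances. Since $n=\Omega(L)$, its additive error is $O((KL)^{-2})$. Since $S/m\to\infty$, the bounds (6) and (7) show that the formula is satisfiable exactly when the two estimates differ by less than $S(KL)^{-2}$.

The construction takes time $O(E^2)$, and $N=O(E^2)$. The total time is therefore $O(E^{2C}K^{d-\varepsilon})=O(K^{d-\varepsilon/2})$. Moreover,

$$d\log_2K=D\log_2E+O(1)=\frac{J+k(2D+d+2)}{J-\Delta}\,\nu+O(1).$$

Choose $J$ so that the fraction is at most $1+\varepsilon/(4d)$. Each sparse formula is then decided in time $O(2^{(1-\varepsilon/(4d))\nu})$, and the original formula in time $O(2^{(1-\varepsilon/(8d))\nu})$. The saving does not depend on $k$, which contradicts SETH. ∎

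## C Proof of Theorem 2

Normalize $V$ as in step 1 of Algorithm 1, and put $F=\mathrm{OPT}_\infty-G_\infty\ge0$. By the continuous form of (2),

$$F(c)=\min_{|z_1|=\dots=|z_n|=1}\bigl(\mathrm{OPT}_\infty-f(z)+\|c-V^\dagger z\|^2\bigr).\tag{8}$$

Hence $\sqrt F$ is 1-Lipschitz, and $\|c\|\le R+\sqrt{F(c)}$. Also, $\mathrm{OPT}_\infty\le R^2$.

### C.1 The geometry of near-maximizers

**Lemma 8 (No small coordinates).** *If $F(c)\le1/2$, then $|v_jc|\ge\|v_j\|/4$ for all $j$.*

*Proof.* Let $\delta=v_j^\dagger/\|v_j\|$. Every term of $\|Vc\|_1$ has a nonnegative second difference. Keeping only the $j$-th term gives

$$1\ge2F(c)\ge G_\infty(c+\delta)+G_\infty(c-\delta)-2G_\infty(c)\ge4\|v_j\|-4|v_jc|-2.$$

Thus $|v_jc|\ge\|v_j\|-3/4\ge\|v_j\|/4$. ∎

**Lemma 9 (Curvature on complex lines).** *Let $\tau_0=2^{-15}R^{-2}$ and $\gamma=2^{-11}R^{-2}$. If $F(c)\le\tau_0$, then for every unit vector $\delta\in\mathbb C^r$,*

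$$\nabla^2F(c)[\delta,\delta]+\nabla^2F(c)[\mathrm i\delta,\mathrm i\delta]\ge4\gamma.$$

*Proof.* Put $\rho_j=|v_jc|$, $s_j=|v_j\delta|/\rho_j$ and $\Sigma=\sum_j\rho_js_j^2$. By Lemma 8, $s_j\le4$. The Laplacian of $|\zeta|$ in the plane is $1/|\zeta|$, so the left side equals $4-2\Sigma$.

For $0\le x\le1$, Parseval's identity for $(1+xe^{\mathrm i\alpha})^{1/2}$ gives

$$\frac1{2\pi}\int_0^{2\pi}|1+xe^{\mathrm i\alpha}|\,d\alpha=\sum_{l\ge0}\binom{1/2}l^2x^{2l}\ge1+\frac{x^2}4+\frac{x^4}{64}.$$

The average of $G_\infty(c+\frac14e^{\mathrm i\alpha}\delta)$ over $\alpha$ is at most $\mathrm{OPT}_\infty$. Therefore

$$F(c)\ge\frac{\Sigma-2}{32}+2^{-13}\sum_j\rho_js_j^4\ge\frac{\Sigma-2}{32}+\frac{2^{-14}\Sigma^2}{R^2}.$$

The last step uses Cauchy–Schwarz and $\sum_j\rho_j\le R\|c\|\le2R^2$. If $\Sigma\ge1$, it follows that $2-\Sigma\ge2^{-9}R^{-2}-32\tau_0=2\gamma$. If $\Sigma<1$, this bound is immediate. ∎

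**Lemma 10 (Volume).** *For $0<\tau\le1/2$, the set $\{F\le\tau\}$ has volume $O(R^{6r}\tau^{r/2})$.*

*Proof.* The set lies in the ball of radius $2R$ about the origin, which settles the case $\tau>\tau_0$. Let $\tau\le\tau_0$, and take $c$ with $F(c)\le\tau$.

Let $\mathcal E$ be the real span of the eigenvectors of $\nabla^2F(c)$ with eigenvalue below $2\gamma$. By Lemma 9, $\mathcal E\cap\mathrm i\mathcal E=\{0\}$, so $\dim\mathcal E\le r$. Hence the Hessian is at least $2\gamma$ on some real subspace $\mathcal T$ of dimension $r$.

Within distance $1/8$ of $c$, Lemma 8 gives $|v_jc'|\ge\|v_j\|/8$. The third derivatives of $F$ there are thus $O(\sum_j\|v_j\|)=O(R)$. So the Hessian is at least $\gamma$ on $\mathcal T$ throughout a ball of radius $\varrho=\Theta(\gamma/R)=\Theta(R^{-3})$ about $c$.

Suppose $c',c''$ lie in this ball and in $\{F\le\tau\}$, with $c'-c''\in\mathcal T$. Then

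$$0\le F\bigl(\tfrac{c'+c''}2\bigr)\le\tau-\tfrac\gamma8\|c'-c''\|^2.$$

Every slice parallel to $\mathcal T$ therefore has diameter at most $\sqrt{8\tau/\gamma}$. By Fubini's theorem, the ball meets $\{F\le\tau\}$ in volume $O(\varrho^r(\tau/\gamma)^{r/2})$. A maximal $\varrho$-separated subset of $\{F\le\tau\}$ gives a cover by $O((R/\varrho)^{2r})$ such balls. Multiplying the two bounds proves the lemma. ∎

### C.2 Analysis of Algorithm 1

*Stability.* Let $z^*$ be a maximizer with $z_1^*=1$, and put $c^*=V^\dagger z^*$. Replacing $z_j^*$ by another root $y$ cannot increase $f$. Since $|z_j^*-y|\ge4/K$ and $\|v_j\|\ge1$, this gives

$$\mathrm{Re}\bigl(\overline{(z_j^*-y)}\,v_jc^*\bigr)\ge\tfrac12|z_j^*-y|^2\|v_j\|^2\ge|z_j^*-y|\,\frac{2\|v_j\|}K.$$

Hence $z_j^*$ is the unique nearest root to every point at distance less than $2\|v_j\|/K$ from $v_jc^*$.

*Correctness.* Every round has $h>1/(2K)$. By (3) and (8),

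$$\sqrt{F(c^*)}\le R\sin(\pi/K)\le2\pi Rh.$$

Since $v_1c^*$ rounds to 1, we also have $|\mathrm{Im}(v_1c^*)|\le2\pi Rh\|v_1\|$. The center $c$ of a cube containing $c^*$ thus satisfies

$$\sqrt{F(c)}\le7.3Rh,\qquad|\mathrm{Im}(v_1c)|\le7.3Rh\|v_1\|.$$

Since $g\le\mathrm{OPT}_\infty$, this cube passes both tests. By induction, some cube containing $c^*$ survives every round. In the last round $\|c-c^*\|\le1/K$, so $z(c)=z^*$ by stability.

The tests and the final rounding all have slack. It suffices to carry them out with $O(\log(RK))$ bits of precision.

*Counting.* The cube containing $c^*$ shows that $g\ge\mathrm{OPT}_\infty-64R^2h^2$. As $\sqrt F$ is 1-Lipschitz, every point of every kept cube satisfies $F\le\tau$ and $|\mathrm{Im}(v_1c)|=O(Rh\|v_1\|)$, for some $\tau=\Theta(R^2h^2)$.

If $\tau>1/2$, then $h=\Omega(1/R)$, and there are only $O(R^{4r})$ cubes. Otherwise, note that $F$ is invariant under $c\mapsto e^{\mathrm i\alpha}c$. By Lemma 8, each orbit in $\{F\le\tau\}$ satisfies the bound on $\mathrm{Im}(v_1c)$ for only an $O(Rh)$ fraction of the angles $\alpha$. By Lemma 10, the number of kept cubes is

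$$O\bigl(Rh\cdot R^{6r}(Rh)^r\cdot h^{-2r}\bigr)=O\bigl(R^{7r+1}h^{1-r}\bigr)=O\bigl(R^{7r+1}K^{r-1}\bigr).$$

There are $O(\log K)$ rounds, and each cube costs $\mathrm{poly}(N)$ time. ∎

## D Proof of Theorem 3

### D.1 The algorithm

Scale $V$ so that $1/4\le\sum_j\|v_j\|\le1$. Then $\mathrm{OPT}_\infty\ge\sum_j\|v_j\|^2\ge1/(16n)$, and $G_\infty$ is maximized in the unit ball.

We first solve the continuous problem by standard means, using a variant of Newman's rational approximation [New64]. For an integer $b\ge1$, let

$$p(x)=\prod_{k=0}^b(x+2^{-k})^b,\qquad\widetilde p(x)=x\,\frac{p(x)-p(-x)}{p(x)+p(-x)}.$$

Then $\widetilde p$ is a rational function of $x^2$ with positive denominator. Writing $t=p(-x)/p(x)$, we have $x-\widetilde p(x)=2xt/(1+t)$. On $[0,2^{-b}]$ we have $0\le t\le1$. On $[2^{-b},1]$ we have $|t|\le3^{-b}$, because some $2^{-k}$ lies in $[x,2x]$. Thus $|x-\widetilde p(x)|\le3\cdot2^{-b}$ on $[0,1]$.

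Replace each $|v_jc|$ in $G_\infty$ by $\widetilde p(|v_jc|)$, with $b$ a large multiple of $\log(nK)$. The result is a rational function of $2r$ real variables, with polynomial degree and bit length. Using Fact 3, bisect first on its value and then on the coordinates. Since $G_\infty$ is 4-Lipschitz on the unit ball, this finds in polynomial time a point $c$ with

$$G_\infty(c)\ge(1-K^{-4})\mathrm{OPT}_\infty.$$

Let $\theta=\frac K\pi\sin\frac\pi K$. The average of $\psi(e^{\mathrm i\alpha}\zeta)$ over $\alpha$ is $\theta|\zeta|$, so $\max_{z\in\mathcal A_K^n}|z^\dagger Vc|\ge\theta\|Vc\|_1$. The rank-one sweep of [SLS+26] finds such a $z$ among $n+1$ candidates. For this $z$,

$$f(z)\ge2\theta|z^\dagger Vc|-\theta^2\|c\|^2\ge\theta^2G_\infty(c).$$

To run the sweep in finite precision, approximate the arguments of the entries of $Vc$ by rational multiples of $\pi$. With $O(\log(nK))$ bits, this loses at most $K^{-4}\mathrm{OPT}_\infty$. The Taylor series of $\sin^2$ gives $\theta^2\ge1-\pi^2/(3K^2)+3K^{-4}$ for $K\ge3$, which absorbs both errors. ∎

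### D.2 Hardness

Fix a large prime $p$, and apply Fact 2 with $\delta=p^{-3}$. Suppose the system has $\nu$ variables and $m$ equations. Below, $o(1)$ refers to $\nu\to\infty$, and implied constants do not depend on $p$.

*From equations to one real variable.* Let $q_1,\dots,q_\nu$ be the first $\nu$ primes above $p$, and let $q$ be their product. For the equation $e$ given by $x_{j_1}+x_{j_2}+x_{j_3}=\beta_e$, put $\alpha_e=1/q_{j_1}+1/q_{j_2}+1/q_{j_3}\le1$. Define

$$\Theta(X,\phi)=\frac1m\sum_e\langle\phi+\alpha_eX-\beta_e/p\rangle^2.$$

This function has period $q$ in $X$.

In the YES case, take a good assignment $x$. The Chinese remainder theorem gives an integer $X^*$ with $\langle X^*/q_j-x_j/p\rangle\le1/(2p)$ for all $j$. Hence $\Theta(X^*,0)=O(p^{-2})$.

In the NO case, take any real $X$ and $\phi$, and choose $x_j\in\mathbb Z_p$ with $\langle\phi/3+X/q_j-x_j/p\rangle\le1/(2p)$. Subtracting $y/3$ from every variable shows that each $y\in\mathbb Z_p$ is the error of at most a $1/p+\delta$ fraction of the equations. Each $y$ therefore occurs with frequency at least $1/p-p\delta$. Since $\int_0^1\langle x\rangle^2dx=1/12$, we obtain

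$$\Theta(X,\phi)\ge\tfrac1{12}-O(1/p)\qquad\text{for all }X,\phi.\tag{9}$$

*The instance.* Let $E$ be the least power of two with $E\ge q^4$. Put $K=E^3$ and $\eta=E^{-2}$. For each equation $e$, each $\zeta\in\{1,\mathrm i\}$ and each sign $s=\pm1$, include the two rows

$$\frac{e^{-2\pi\mathrm is\beta_e/(pK)}}{4m}\,(1,\ s\zeta\eta\alpha_e),\qquad\frac{e^{-2\pi\mathrm is\beta_e/(pK)}}{4m}\,(-s\bar\zeta\eta\alpha_e,\ 1).$$

Then $n=8m$, the rank is two, $\kappa=1+o(1)$, and $\log K$ is polynomial in $\nu$. By Lemma 4, every maximizer $c=(c_0,c_1)$ of $G_K$ has $|c_0|,|c_1|=1+o(1)$. We consider only such points.

*The continuous part.* The average of $|1+\zeta'y|$ over $\zeta'\in\mathcal A_4$ is $1+|y|^2/4+O(|y|^4)$. With $\bar u=\frac{\eta^2}m\sum_e\alpha_e^2\le\eta^2$, we get

$$G_\infty(c)=2-\sum_j(|c_j|-1)^2+\frac{\bar u}2\Bigl(\frac{|c_1|^2}{|c_0|}+\frac{|c_0|^2}{|c_1|}\Bigr)+O(\eta^4).$$

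If the larger deviation of the two moduli from 1 is $x$, the right side is at most $2+\bar u-x^2+O(\eta^2x+\eta^4)$. Since $\eta^4=o(K^{-2})$, it follows that

$$G_\infty(c)\le2+\bar u+o(K^{-2}),\tag{10}$$

with equality when $|c_0|=|c_1|=1$.

*The rounding loss.* Put $w=c_1/c_0$ and $\phi_j=\xi(c_j)$. Up to an error $O(K\eta^2)=o(1)$, the readings of the two rows are

$$\phi_0+s(\alpha_eX_\zeta-\beta_e/p)\quad\text{and}\quad\phi_1+s(\alpha_eX'_\zeta-\beta_e/p),$$

where $X_\zeta=\frac E{2\pi}\mathrm{Im}(\zeta w)$ and $X'_\zeta=-\frac E{2\pi}\mathrm{Im}(\bar\zeta/w)$. Expanding the cosine in $\psi$ gives

$$G_\infty(c)-G_K(c)=\frac{\pi^2}{K^2}\Bigl(\sum_{\zeta,s}\bigl[\Theta(X_\zeta,s\phi_0)+\Theta(X'_\zeta,s\phi_1)\bigr]+o(1)\Bigr).\tag{11}$$

In the NO case, applying (9) to the eight terms of (11) and using (10) gives

$$\mathrm{OPT}_K\le2+\bar u-\frac{2\pi^2/3-O(1/p)}{K^2}.$$

In the YES case, take $c=(1,e^{\mathrm it})$. Then $X'_\zeta=X_\zeta$, with $X_1=\frac E{2\pi}\sin t$ and $X_{\mathrm i}=\frac E{2\pi}\cos t$. We choose $t$ in three steps.

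1. Choose $0\le t=O(\sqrt{q/E})$ so that $X_{\mathrm i}\equiv X^*\pmod q$.
2. Increase $t$ by $O(q/E)$ so that $X_1\equiv X^*\pmod q$. This changes $X_{\mathrm i}$ by $O(q^{3/2}E^{-1/2})=o(1)$.
3. Round $t$ to a multiple of $2\pi/K$. This makes $\phi_0=\phi_1=0$ and changes each $X_\zeta$ by $o(1)$.

All eight terms of (11) are now $\Theta(X^*,0)+o(1)$. Therefore

$$\mathrm{OPT}_K\ge2+\bar u-\frac{O(1/p)}{K^2}.$$

Rounding the entries to $O(\log(nK))$ bits changes the optimum by $o(K^{-2})$, and preserves the rank and the bound $\kappa\le2$. Since $\bar u=o(1)$, the ratio between the NO and YES values is at most $1-(\pi^2/3-O(1/p))/K^2$. Taking $p$ large in terms of $\varepsilon$ proves (b). ∎
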